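\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\textit{\roman*})}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Restart of accelerated methods under arbitrary growth: the price of an unknown optimal value is doubly logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated first order methods are easy to restart when the optimal value is known: restarting whenever the optimality gap has been divided by four adapts to the conditioning of every level set. Implementable schemes must do without this value. This paper determines, up to absolute constants, what they lose when the solver is used as a black box. We present a parameter-free scheme that reduces the gap from $\Delta$ to $\epsilon$ within a factor $O(\log\log(\Delta/\epsilon))$ of the bound for a known optimal value, for any growth of the objective and for deterministic or randomized solvers. We then prove that this factor is unavoidable, even for randomized methods that see all iterates, query subgradients and restart from arbitrary points. For deterministic solvers the loss is governed by the number of times that the conditioning switches between improving and worsening. In particular, the proposed scheme loses only a constant factor under quadratic or H\"olderian growth.
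\end{abstract}

\begin{IEEEkeywords}
Convex Optimization, Accelerated First Order Methods, Restart Schemes, Lower Bounds.
\end{IEEEkeywords}

\section{Introduction}

Accelerated first order methods, such as Nesterov's method \cite{Nesterov} and FISTA \cite{Beck}, reduce the optimality gap of a convex problem at the rate $O(1/n^2)$. The constant in this rate is proportional to the squared distance from the starting point to the optimal set. That distance shrinks as the iterations advance, so it pays to stop the method from time to time and start it again from its best point.

The difficulty is to decide when. If the optimal value $f^*$ is known, one can restart each time the gap has been divided by a fixed factor \cite{Necoara,Roulet}. Each such reduction then costs what the current level set requires, however badly conditioned the other level sets are. Since $f^*$ is rarely available, this rule serves mainly as a reference for implementable schemes.

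These schemes can be compared by the growth conditions that they cover and by the factor that they lose. The tests of \cite{ODonoghue} are heuristic. Under quadratic functional growth (QFG), Alamo, Krupa and Limon \cite{Alamo} use only function values and obtain an iteration bound about $3/2$ times that of the optimal fixed restart period. Their assumption lets the growth parameter depend on the level set, but their bound involves only its worst value. Under H\"olderian growth, the grid search of \cite{Roulet} loses a squared logarithm, \cite{Adcock} also handles approximate growth, and \cite{Wu} removes the logarithmic overhead when the rate is sublinear. For arbitrary growth, Renegar and Grimmer \cite{Renegar} run about $\log(1/\epsilon)$ copies of the solver and lose that factor in the total number of iterations. The recent methods of \cite{Jiang,Kuruzov} adapt optimally to unknown growth, but they are specific bundle and proximal algorithms and cannot be wrapped around a given solver. As far as we know, no lower bound shows that a restart scheme has to lose more than a constant.

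This article settles the question for black-box schemes: for an initial gap $\Delta$ and an accuracy $\epsilon$, the loss is of order exactly $\log\log(\Delta/\epsilon)$. The scheme that attains it has no input other than the starting point and runs one copy of the solver at a time. The lower bound holds under the assumptions of \cite{Alamo}, on linear programs. We also identify the source of the loss. If the solver is deterministic and the conditioning, as a function of the level, has at most $\nu$ monotone pieces, then the best possible factor is of order $\log(\nu+1)$.

The result is an analogue of the theorem of Luby, Sinclair and Zuckerman \cite{Luby} on restarting Las Vegas algorithms. There, every run starts from scratch and success is observed. Here, progress accumulates, and one cannot tell whether a run has succeeded. We use a variant of their schedule, a kind of schedule already applied to accelerated methods in \cite{Fercoq}, together with the ratio of successive decreases from \cite{Alamo}. Lower bounds on adaptivity caused by gradient noise are given in \cite{Carmon}. In our setting all information is exact.

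Section~\ref{sec:problem} states the problem, and Section~\ref{sec:known} analyzes the scheme that knows $f^*$. Section~\ref{sec:scheme} presents the proposed scheme and Section~\ref{sec:lower} the matching lower bound. Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendix.

\subsubsection*{Notation}
$\dist$ is the distance in a given norm $\|\cdot\|$, $\conv$ the convex hull and $\dom f$ the effective domain of $f$. $\Pr$ and $\E$ denote probability and expectation. Logarithms are in base $2$ unless another base is shown.

\section{Problem statement}\label{sec:problem}

We consider the problem
\begin{equation*}
f^*=\min_{x\in\R^{n_x}} f(x),
\end{equation*}
where $f$ is proper, closed and convex and has a nonempty optimal set $\Omega_f$. We are given a non-optimal point $z_0\in\dom f$ and a solver $\cA$. The solver may be randomized, in which case different runs make independent random choices.

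\begin{notation}
\leavevmode
\begin{enumerate}
\item The gap of $x$ is $\delta(x)\doteq f(x)-f^*$. We set $\Delta\doteq\delta(z_0)$ and $\rho_k\doteq4^{-k}\Delta$.
\item A point $x$ is in \emph{band} $k\ge0$ if $\rho_{k+1}<\delta(x)\le\rho_k$.
\item $R_f(\rho)\doteq\sup\{\dist(x,\Omega_f):\delta(x)\le\rho\}$.
\item $\cA(x,n)$ is iterate $n$ of a run started at $x$, and $\cB(x,n)$ is the best point among $x,\cA(x,1),\dots,\cA(x,n)$.
\end{enumerate}
\end{notation}

The goal is to find a point with gap at most $\rho_K$. An accuracy $\epsilon<\Delta$ corresponds to $K=\lceil\log_4(\Delta/\epsilon)\rceil$.

\begin{assumption}\label{ass}
We assume that:
\begin{enumerate}
\item $R_f(\Delta)$ is finite.
\item There is $a_f>0$ such that, for all $x\in\dom f$ and $n\ge1$,
\begin{equation}\label{eq:rate}
\E\,\delta(\cA(x,n))\le\frac{a_f}{(n+1)^2}\dist(x,\Omega_f)^2.
\end{equation}
\end{enumerate}
We denote $\tau_k\doteq1+\big\lfloor4R_f(\rho_k)\sqrt{a_f/\rho_k}\big\rfloor$.
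\end{assumption}

No form of growth is prescribed. The number $\tau_k$ measures the conditioning of band $k$. If the QFG condition $\delta(x)\ge\frac{\mu}{2}\dist(x,\Omega_f)^2$ holds whenever $\delta(x)\le\rho_k$, then $\tau_k\le1+4\sqrt{2a_f/\mu}$. In general, $\tau_k$ may rise and fall many times as $k$ grows. Our upper bounds depend on the problem only through the following notion.

\begin{definition}\label{def:adm}
A sequence of positive integers $T_0,\dots,T_{K-1}$ is \emph{admissible} if, for every $k<K$, every $z$ in band $k$ and every $n\ge T_k$,
\begin{equation*}
\Pr\{\delta(\cB(z,n))\le\delta(z)/4\}\ge15/16.
\end{equation*}
Its \emph{cost} is $\sum_kT_k$. It \emph{has $\nu$ pieces} if it can be cut into at most $\nu\ge1$ monotone stretches, consecutive stretches sharing an endpoint.
\end{definition}

For a deterministic solver this probability is zero or one, so every such run divides the gap by four.

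\begin{property}\label{prop:tau}
Let Assumption~\ref{ass} hold. For $z$ in band $k$ and $n\ge1$,
\begin{equation}\label{eq:markov}
\Pr\{\delta(\cA(z,n))>\delta(z)/4\}\le\tau_k^2/(n+1)^2.
\end{equation}
Hence $(4\tau_k)$ is admissible, and so is $(\tau_k)$ if $\cA$ is deterministic.
\end{property}

\begin{proof}
By \eqref{eq:rate}, $\E\,\delta(\cA(z,n))\le\tau_k^2\rho_k/(16(n+1)^2)$. Since $\delta(z)/4>\rho_k/16$, Markov's inequality gives \eqref{eq:markov}.
\end{proof}

\section{Restart scheme with known optimal value}\label{sec:known}

The reference scheme \cite{Necoara,Roulet} runs $\cA$ from the current point $z$ until an iterate has gap at most $\delta(z)/4$, and restarts from that iterate.

\begin{property}\label{prop:known}
Consider the number of iterations that the reference scheme needs to reach gap $\rho_K$.
\begin{enumerate}
\item Under Assumption~\ref{ass}, its expectation is at most $2\sum_{k<K}\tau_k$.
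\item If $\cA$ is deterministic, it is at most the cost of any admissible sequence.
\end{enumerate}
\end{property}

\begin{proof}
At most one run starts in each band, which gives (\textit{ii}). By \eqref{eq:markov}, a run that starts in band $k$ has expected length at most $\sum_{n\ge1}\min\{1,\tau_k^2/n^2\}\le2\tau_k$, which gives (\textit{i}).
\end{proof}

The sum $\sum_k\tau_k$ can be smaller than $K\max_k\tau_k$, the bound for a fixed restart period, by a factor of order $K$. We ask how closely it can be approached without $f^*$.

\section{Proposed restart scheme}\label{sec:scheme}

The scheme is built from two routines. Throughout this section, $T_0,\dots,T_{K-1}$ is any admissible sequence, $C$ is its cost and $\nu$ its number of pieces. None of these quantities, including $K$, is known to the scheme.

Algorithm~\ref{alg:u} divides its iterations equally among $d+1$ run lengths. It interleaves them in such a way that the order in which easy and hard bands appear does not matter.

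\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Universal schedule $\cA_u(z,n,d)$}\label{alg:u}
\KwIn{$z\in\dom f$, real $n>0$, integer $d\ge0$}
\lIf{$d\ge1$}{$z\gets\cA_u(z,n/2,d-1)$}
$z\gets\cB(z,\lfloor n\rfloor)$\;
\lIf{$d\ge1$}{$z\gets\cA_u(z,n/2,d-1)$}
\KwOut{$z$}
\end{algorithm}

\begin{property}\label{prop:u}
Let $f(z)\le f(z_0)$. The call $\cA_u(z,n,d)$ uses at most $(d+1)n$ iterations of $\cA$. The probability that its output has gap larger than $\rho_K$ is at most $3(C/n+K2^{-d})$.
\end{property}

\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:u}.
\end{proof}

Algorithm~\ref{alg:v} first relies on shorter runs and then checks them with one run of length $n$. If that run still makes noticeable progress, the shorter runs were insufficient, and a batch of runs of length $n$ follows.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Verified schedule $\cA_v(z,n,d,i)$}\label{alg:v}
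\KwIn{$z\in\dom f$, $n\in\{1,2,4,\dots\}$, integers $d\ge6$, $i\ge0$}
$y\gets z$, \ $g_i\gets\lceil3(i+d)^2/d\rceil$\;
\If{$n\ge2$}{
  \Repeat{these calls have used at least $g_in$ iterations}{
    $z\gets\cA_v(z,n/2,d,i+1)$\;}}
$z^+\gets\cB(z,n)$\;
\If{$f(z)-f(z^+)>4^{-g_i}\big(f(y)-f(z^+)\big)$}{
  perform $z^+\gets\cB(z^+,n)$ a total of $g_i$ times\label{line:batch}\;}
\KwOut{$z^+$}
\end{algorithm}

\begin{property}\label{prop:v}
Let $f(z)\le f(z_0)$ and $h\doteq\lceil\log_{4/3}(192\nu)\rceil$.
\begin{enumerate}
\item The call $\cA_v(z,n,d,0)$ uses at most $36dn$ iterations of $\cA$.
\item If $\cA$ is deterministic and $n\ge210\,C(1+h/d)^2$, its output has gap at most $\rho_K$.
\end{enumerate}
\end{property}

\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:v}.
\end{proof}

Algorithm~\ref{alg:main} is the proposed scheme. It works in phases with a doubling budget $t$. In each phase, the long run of step~\ref{line:long} yields an estimate $\ell$ of the current band. This estimate determines how many run lengths Algorithm~\ref{alg:u} is asked to cover.

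\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Proposed scheme $\cA_*(z_0)$}\label{alg:main}
$z\gets z_0$\;
\For{$t=2^8,2^9,2^{10},\dots$}{
  $z\gets\cA_v(z,t/256,6,0)$\label{line:v}\;
  $z^+\gets\cB(z,t)$\label{line:long}\;
  \If{$f(z^+)<f(z)$}{
    $\ell\gets\log_4\dfrac{f(z_0)-f(z^+)}{f(z)-f(z^+)}$\;
    $d\gets7+\lceil4\log(\ell+2)\rceil$\;
    $z^+\gets\cA_u(z^+,t/(d+1),d)$\;}
  $z\gets z^+$\;}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $N_K$ be the number of iterations of $\cA$ that Algorithm~\ref{alg:main} performs until it holds a point with gap at most $\rho_K$. There is an absolute constant $c_1$ such that, for every $K\ge1$ and every admissible sequence with cost $C$ and $\nu$ pieces:
\begin{enumerate}
\item $\E N_K\le c_1C\log(K+1)$.
\item If $\cA$ is deterministic, then also $N_K\le c_1C\log^2(\nu+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}\renewcommand{\qedsymbol}{}
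See Appendix~\ref{app:upper}.
\end{proof}

By Property~\ref{prop:tau}, claim (\textit{i}) is within a factor $O(\log\log(\Delta/\epsilon))$ of the bound for a known $f^*$, for all accuracies at once.

Claim (\textit{ii}) shows that only a constant is lost under the usual growth conditions. If $\delta(x)\ge\mu\dist(x,\Omega_f)^r$, replacing $R_f(\rho)$ by $(\rho/\mu)^{1/r}$ in $\tau_k$ gives a monotone admissible sequence, so $\nu=1$. Likewise, let $\mu_k$ be the best QFG parameter on $\{x:\delta(x)\le\rho_k\}$. It is non-decreasing in $k$, so
\begin{equation*}
N_K=O\Big(\sum_{k<K}\big(1+\sqrt{a_f/\mu_k}\big)\Big).
\end{equation*}
In order of magnitude, the bound of \cite{Alamo} corresponds to using $\mu_0$ in every term.

\begin{remark}\label{rem:nu}
If $\cA$ is deterministic and $\nu$ is known, one can call $\cA_v(z,n,h,0)$ for $n=1,2,4,\dots$. By Property~\ref{prop:v}, this reaches gap $\rho_K$ in $O(C\log(\nu+1))$ iterations.
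\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} uses neither convexity nor \eqref{eq:rate}. It holds for the smallest admissible sequence of the given solver on the given problem, so a solver that beats its worst-case rate keeps this advantage. It does not cover solvers that need a target accuracy as an input, which \cite{Renegar} does.
\end{remark}

\section{Lower bound}\label{sec:lower}

We now show that the factor $\log(K+1)$ cannot be improved. The class of methods that we rule out contains all restart schemes based on function values, iterates or subgradients, whether sequential or parallel.

\begin{definition}
A \emph{black-box method} is a possibly randomized procedure that performs finitely many of the following operations and then outputs a point:
\begin{enumerate}
\item Evaluate $f$ at any point, at no cost.
\item Open a run of $\cA$ at any point of $\dom f$, at no cost.
\item Advance any open run by one iteration and see the iterate, at unit cost.
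\item Obtain a subgradient of $f$ at any point of $\dom f$, at unit cost.
\end{enumerate}
The method may know $n_x$, $z_0$, $a_f$ and the numbers $K$, $C$, $\nu$ below.
\end{definition}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_2>0$ with the following property. Let $17\le\nu\le K$ and $C\ge2500K$ be integers. For every black-box method of cost at most $c_2C\log\nu$, there are a function $f$ with a choice of subgradients, a point $z_0$ and a solver $\cA$ such that:
\begin{enumerate}
\item $f$ is a linear function plus the indicator function of a simplex, and $1\le\Delta<4$.
\item Assumption~\ref{ass} holds for the Euclidean norm with $a_f=16$. The sequence $\tau_0,\dots,\tau_{K-1}$ has $\nu$ pieces and sum at most $C$.
\item With probability at least $2/3$, the output of the method has gap larger than $\rho_K$.
\end{enumerate}
The solver can be taken deterministic, with $f(\cA(x,1))<f(x)$ for all $x\in\dom f\setminus\Omega_f$. Alternatively, it can be taken randomized and such that
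\begin{equation}\label{eq:all}
\E f(\cA(x,n))\le f(u)+\frac{a_f\|x-u\|^2}{(n+1)^2}
\end{equation}
for all $x,u\in\dom f$ and $n\ge1$.
\end{theorem}

\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:lower}.
\end{proof}

On these instances the reference scheme needs at most $2C$ iterations on average. Taking $\nu=K$ shows that Theorem~\ref{thm:upper}(\textit{i}) is optimal up to an absolute constant. Since $C$ may be arbitrarily large, the loss is multiplicative and cannot be absorbed in an additive term. For general $\nu$, the theorem matches Remark~\ref{rem:nu}. It also implies that a parallel scheme needs order $\log\log(\Delta/\epsilon)$ processors to finish in $O(C)$ rounds.

The idea of the proof is that what looks like linear convergence through many easy bands may take place inside one hard band, which a single long run would cross sooner. We nest such stretches at about $\log\nu$ scales. At scale $j$, a stretch of about $2^j$ short runs is a single band with probability about $2/j$, and the long run that crosses it costs about $2^j/j$ short runs. Trying the long run therefore gains, on average, only a constant times its cost. Yet almost the whole trajectory lies in a hard band of some large scale, and the value $f^*$ reveals which one.

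\begin{remark}
The deterministic instances satisfy all of Assumption~1 of \cite{Alamo}. A linear program over a polytope has QFG, and the first-step condition of \cite{Alamo} holds with $L_f=1/2$ for any operator $g$ such that $\|g(x)\|^2=f(x)-f(\cA(x,1))$. The solver is, however, built for the purpose. The theorem does not apply to deterministic solvers that satisfy \eqref{eq:all}, such as FISTA, nor to methods that work inside the solver, such as \cite{Jiang,Kuruzov}. Its last claim shows that \eqref{eq:all} is of no help if it holds only in expectation.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For black-box restart under arbitrary growth, not knowing the optimal value costs a factor of order exactly $\log\log(\Delta/\epsilon)$, and one parameter-free scheme attains this order for all accuracies. With a deterministic solver, the loss is due to oscillations of the conditioning across level sets, and it reduces to a constant under the classical growth conditions.

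The results concern orders of magnitude. The constants $c_1$ and $c_2$ are far apart, and we make no claim about practical performance. We also leave open whether the factor $\log(\nu+1)$ of Remark~\ref{rem:nu} can be attained without knowing $\nu$, in which case we have proved $\min\{\log(K+1),\log^2(\nu+1)\}$.

\appendix

\subsection{Proof of Property~\ref{prop:u}}\label{app:u}

Before rounding, the call makes $2^i$ runs of length $n2^{-i}$ for each $i=0,\dots,d$. This gives the iteration count.

We claim that if $u_1,\dots,u_m\ge n2^{-d}$ and $\sum_iu_i\le n$, then the unrounded lengths contain a subsequence $n_1,\dots,n_m$ with $n_i\ge u_i$. This follows from a standard median argument. If $d=0$, then $m\le1$ and the claim is clear. Let $d\ge1$. If $\sum_iu_i\le n/2$, we apply induction to the first recursive call. Otherwise, let $u_i$ be the term at which the partial sums first exceed $n/2$, and assign it to the central run. The terms before it sum to at most $n/2$, and so do the terms after it. By induction they can be assigned to the two recursive calls.

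Let $G_k$ be the number of runs of length at least $T_k$ that start in band $k$. Each of them leaves the band for good with conditional probability at least $15/16$, so $\E G_k\le16/15$. Form the sequence in which $T_k+n2^{-d}$ appears $G_k+1$ times, for $k=0,\dots,K-1$ in this order.

Suppose that its sum is at most $n$. Then the claim assigns to each band $k$, in order, $G_k+1$ runs of length at least $T_k$. If the gap is at most $\rho_k$ before these runs, it is at most $\rho_{k+1}$ after them, since otherwise all $G_k+1$ of them would start in band $k$. By induction, the output has gap at most $\rho_K$.

The sum of the sequence has expectation at most $3(C+Kn2^{-d})$. Markov's inequality completes the proof. \qed

\subsection{Proof of Property~\ref{prop:v}}\label{app:v}

The sequence $g_i$ is non-decreasing and $g_0=3d$. Since $d\ge6$,
\begin{equation}\label{eq:g}
\begin{gathered}
\frac{g_{i+1}}{g_i}\le\Big(1+\frac1d\Big)^2+\frac1{3d}\le\frac32,\\
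\sum_{i\ge0}\frac1{g_i}\le\frac{d}{3(d-1)}\le\frac12.
\end{gathered}
\end{equation}
A call at depth $i$ of the recursion has run length $n_i\doteq n2^{-i}$. Its \emph{duration} is the number of iterations that it uses, including those of its recursive calls. This is at most $3g_in_i$ plus the duration of its last recursive call. By \eqref{eq:g} and induction, the duration is at most $12g_in_i$, which proves (\textit{i}).

For (\textit{ii}), suppose that the output has gap larger than $\rho_K$. Then all restart points lie in bands $0,\dots,K-1$. If a call has its input in band $k$ and its output in band $k'$, its \emph{range} is $\{k,\dots,k'\}$. A call at depth $i$ is \emph{safe} if $T_l\le n_i$ for all $l$ in its range, and \emph{easy} if $T_l\le n_i/2$ for all such $l$.

\emph{A safe call divides the gap by at least $4^{g_i}$, so that $k'\ge k+g_i$.} Indeed, each of its runs of length $n_i$ divides the gap by four. This settles the case in which step~\ref{line:batch} is executed. In the other case,
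\begin{equation*}
\delta(z^+)\le f(z)-f(z^+)\le4^{-g_i}\delta(y).
\end{equation*}

\emph{An easy call does not execute step~\ref{line:batch}.} Indeed, it has $n_i\ge2$ and its recursive calls are safe. Hence $\delta(z)\le4^{-g_i}\delta(y)$ and
\begin{equation*}
\delta(z)-\delta(z^+)\le4^{-g_i}\big(\delta(y)-\delta(z^+)\big).
\end{equation*}

The outermost call is easy because $n\ge2C$. Let $t\ge g_0n$ be its duration. An easy call at depth $i$ spends $n_i$ iterations outside its recursive calls and lasts at least $g_in_i$. Calls at the same depth are disjoint in time. Therefore, the iterations that easy calls spend outside their recursive calls add up to at most $t\sum_i1/g_i\le t/2$.

All other iterations belong to \emph{terminal} calls, meaning calls that are not easy but all of whose ancestors are. Terminal calls are safe and disjoint in time, so their sets $\{k,\dots,k'-1\}$ are disjoint. They are of two kinds.

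In the first kind, $T_l>n_i/2$ on the whole range. The duration is then at most $12g_in_i\le24\sum_{l=k}^{k'-1}T_l$. These calls last at most $24C$ in total.

In the second kind, there is $l\in\{k,\dots,k'-1\}$ with
\begin{equation*}
\min\{T_l,T_{l+1}\}\le n_i/2<\max\{T_l,T_{l+1}\},
\end{equation*}
and different calls have different $l$. If $i<h$, the duration is at most $24g_h(T_l+T_{l+1})$, which gives $48g_hC$ in total. At any one depth there are at most $\nu$ calls of this kind, because a monotone stretch crosses the threshold $n_i/2$ at most once. By \eqref{eq:g}, those with $i\ge h$ last at most
\begin{equation*}
\sum_{i\ge h}12\nu g_0n(3/4)^i=48\nu g_0n(3/4)^h\le t/4.
\end{equation*}

Altogether, $t/4\le24C+48g_hC$. Using $t\ge3dn$ and $g_h\le1+3(h+d)^2/d$, we obtain
\begin{equation*}
n\le\frac{96C}{d}+192\,C\Big(1+\frac hd\Big)^2\le208\,C\Big(1+\frac hd\Big)^2,
\end{equation*}
which contradicts the hypothesis. \qed

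\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The gap of the current point never increases. By Properties~\ref{prop:u} and~\ref{prop:v}, phase $t$ uses at most $3t$ iterations. If $\cA$ is deterministic, step~\ref{line:v} reaches gap $\rho_K$ as soon as $t/256\ge210\,C(1+h/6)^2$. This proves (\textit{ii}).

For (\textit{i}), let $\Gamma\doteq17\cdot128\,C$. Call phase $t$ \emph{active} if the point $z$ that enters step~\ref{line:long} is in a band $k<K$. In that case, set $\lambda\doteq\log(k+2)\ge1$ and $X_t\doteq t/(\Gamma\lambda)$. Otherwise, set $X_t\doteq0$. We have $X_{256}\le1$ and $X_{2t}\le2X_t$.

Condition on the history before step~\ref{line:long}, and suppose that $X_t\ge1$. Then $t\ge T_k$, so $\delta(z^+)\le\delta(z)/4$ with probability at least $15/16$. In that event,
\begin{equation*}
4^k\le\frac{\Delta}{\delta(z)}\le\frac{\Delta-\delta(z^+)}{\delta(z)-\delta(z^+)}\le\frac{4\Delta}{3\delta(z)}<4^{k+2}.
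\end{equation*}
Thus $k\le\ell<k+2$. It follows that $d\ge7+4\lambda$ and $d+1\le13+4\lambda\le17\lambda$, so $t/(d+1)\ge128\,C$.

We apply Property~\ref{prop:u} to the first $K'\doteq\min\{K,(k+2)^4\}$ terms of the admissible sequence. Since $K'\le2^{d-7}$, the call to $\cA_u$ fails to reach gap $\rho_{K'}$ with probability at most $6/128<1/16$. If it succeeds, the next phase is either inactive or has a value of $\lambda$ at least four times as large. Hence $X_{2t}\le X_t/2$ with probability at least $7/8$.

Including the case $X_t<1$, we get
\begin{equation*}
\E X_{2t}^2\le\Big(\frac14+\frac48\Big)\E X_t^2+4,
\end{equation*}
so $\E X_t^2\le16$ for all $t$. Let $\Lambda\doteq\Gamma\log(K+1)$. An active phase has $X_t\ge t/\Lambda$, so phase $t$ is active with probability at most $16\Lambda^2/t^2$. Phase $2t$ contributes to $N_K$ only if phase $t$ is active. Summing over powers of two,
\begin{equation*}
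\E N_K\le768+\sum_t6t\min\Big\{1,\frac{16\Lambda^2}{t^2}\Big\}\le768+96\Lambda. \qed
\end{equation*}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We build a random instance from two integers $H\ge3$ and $B\ge1$. For $j\ge0$, let
\begin{equation*}
p_j\doteq\frac2{j+2},\qquad\theta_j\doteq2^jp_j.
\end{equation*}
Then
\begin{equation}\label{eq:theta}
\theta_0=1,\qquad\frac43\le\frac{\theta_{j+1}}{\theta_j}\le2,\qquad\sum_{l\le j}\theta_l\le4\theta_j.
\end{equation}

\subsubsection*{The marked tree}
Take the complete binary tree of height $H$, in which leaves have height $0$. Number its $W\doteq2^{H+1}-1$ nodes from $0$ to $W-1$ in preorder. A \emph{subtree} consists of a node and all its descendants. A subtree of height $j$ is then an interval of fewer than $2^{j+1}$ integers that begins with its root, and two subtrees are nested or disjoint. We \emph{mark} each subtree of height $j\ge1$ independently with probability $p_j$.

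For $0\le i\le W$, let $\Pi_i$ be the following partition of $\{0,\dots,i-1\}$ into \emph{segments}. Among the marked subtrees contained in this set, the maximal ones are segments of weight $3$. Each remaining node is a segment of height $0$ and weight $1$. We number the segments $b=0,1,\dots$ from left to right and set
\begin{equation*}
v(i)\doteq-\sum_b4^{-b}\,(\text{weight of segment $b$ of }\Pi_i).
\end{equation*}
Let $i\le i'$. Every marked subtree contained in $\{0,\dots,i-1\}$ lies in one segment of $\Pi_{i'}$. Hence, the segments of $\Pi_{i'}$ contained in $\{0,\dots,i-1\}$ are also the first segments of $\Pi_i$. We use this fact repeatedly.

\begin{lemma}\label{lem:v}
If $i<i'\le W$ and node $i$ lies in segment $b$ of $\Pi_{i'}$, then
\begin{equation*}
4^{-b}\le v(i)-v(i')\le4^{1-b}-4^{1-W}.
\end{equation*}
\end{lemma}

\begin{proof}
The first $b$ segments of $\Pi_i$ and $\Pi_{i'}$ coincide. The others contribute at most $3\sum_{l=b}^{W-1}4^{-l}$ to $-v(i')$, which gives the upper bound.

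If $i$ is the first node of segment $b$, then $\Pi_i$ has no further segments and the lower bound is clear. Otherwise, segment $b$ has weight $3$, and its root is a segment of weight $1$ in $\Pi_i$. The further segments of $\Pi_i$ then contribute at most $4^{-b}+3\sum_{l>b}4^{-l}=2\cdot4^{-b}$ to $-v(i)$, and the lower bound follows.
\end{proof}

\subsubsection*{The function}
Let $M\doteq WB$. We call $0,\dots,M$ \emph{positions}. \emph{Edge} $s$ joins positions $s$ and $s+1$. For $s<M$, position $s$ and edge $s$ belong to node $\lfloor s/B\rfloor$. For $0\le l<B$ and $iB+l\le M$, define
\begin{equation*}
\phi(iB+l)\doteq v(i)-l\,4^{-W}/M^2.
\end{equation*}
By Lemma~\ref{lem:v}, $\phi$ is strictly decreasing. Moreover, if position $s$ belongs to segment $b$ of $\Pi_W$, then
\begin{equation}\label{eq:gap}
\phi(s)-\phi(M)\ge\tfrac34\,4^{-b}\ge3\cdot4^{-W}.
\end{equation}

Edge $s$ is \emph{long} if $s+1=iB$ for some $i$. Its length is then $r_s\doteq B2^{-b}\theta_j$, where $b$ and $j$ are the number and the height of the last segment of $\Pi_i$. All other edges are \emph{short} and have length $r_s\doteq2^{-W}$.

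As in classical oracle lower bounds \cite{NY}, we place the edges along hidden orthogonal directions. Let $e_0,\dots,e_{M-1}$ be a uniformly random orthonormal family in $\R^{M+1}$, independent of the marks, and let $x_s\doteq\sum_{l<s}r_le_l$. The domain of $f$ is the simplex $\conv\{x_0,\dots,x_M\}$. Its points are $x=\sum_lt_lr_le_l$ with $1\ge t_0\ge\dots\ge t_{M-1}\ge0$, and we set
\begin{equation*}
f(x)\doteq-\sum_lt_l\big(\phi(l)-\phi(l+1)\big).
\end{equation*}
Thus $f(x_s)=\phi(s)$, and $x_M$ is the only minimizer. With $z_0\doteq x_0=0$, Lemma~\ref{lem:v} gives $1\le\Delta<4$.

Let $s(x)$ be the number of nonzero coefficients $t_l$ of $x$, so that $f(x)\ge\phi(s(x))$. With $s=s(x)$, the subgradient returned at $x$ is
\begin{equation*}
-\sum_{l<s}\frac{\phi(l)-\phi(l+1)}{r_l}\,e_l-\frac4{r_s}\,e_s,
\end{equation*}
where the last term is omitted if $s=M$. It is a subgradient because $\Delta<4$ and every point of $\dom f$ has $t_l\le t_s$ for $l\ge s$.

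\subsubsection*{The deterministic solver}
A run opened at $x$ starts at position $s(x)$. At iteration $n$, it advances one position. It then executes \emph{probe} $j$ for every $j\ge0$ with $\lceil B\theta_j\rceil=n$, in increasing order, and returns the vertex of its position.

Probe $j$ inspects the subtrees of height at most $j$ that contain the current node. If any of them is marked, the run moves to the first position after the largest marked one. Otherwise, it moves to the first position after the current node. A run that reaches position $M$ stays there.

The first iteration strictly decreases $f$ at every non-optimal point. The next lemma, with $s'=M$, gives \eqref{eq:rate} with $a_f=16$.

\begin{lemma}\label{lem:solver}
For all $x\in\dom f$, $n\ge1$ and $0\le s'\le M$,
\begin{equation*}
f(\cA(x,n))\le\phi(s')+\frac{16D^2}{(n+1)^2},\quad D^2\doteq\sum_{s(x)\le l<s'}r_l^2.
\end{equation*}
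\end{lemma}

\begin{proof}
Let $s$ be the position after $n$ iterations. We may assume that $s<s'$, and then $n+1\le M$. Let $i\doteq\lfloor s/B\rfloor$ and $i'\doteq\lfloor s'/B\rfloor$. If $i=i'$, the edges between $s$ and $s'$ are short, so $\phi(s)-\phi(s')\le D^2/M^2$ and we are done.

Let $i<i'$. Consider the segments of $\Pi_{i'}$, and let $j_b$ be the height of segment $b$. If the run has visited segment $b$, then the last edge of that segment appears in $D^2$. Hence
\begin{equation}\label{eq:edge}
B2^{-b}\theta_{j_b}\le D.
\end{equation}
We claim that, at any moment after probes $0,\dots,j-1$ have been executed, the current segment $b$ satisfies $B2^{-b}\theta_j\le D$. For $j=0$ this follows from \eqref{eq:edge}. Suppose that it holds for $j$, let $b$ be the segment just before probe $j$, and let $b'$ be the segment at a later moment. If $b'>b$, the claim for $j+1$ follows from $\theta_{j+1}\le2\theta_j$. If $b'=b$, then probe $j$ did not leave the segment. This forces $j_b\ge j+1$, and \eqref{eq:edge} applies.

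Finally, let $j$ be the first probe not executed in the $n$ iterations, so that $B\theta_j>n\ge(n+1)/2$. If node $i$ lies in segment $b$, Lemma~\ref{lem:v} and the claim give
\begin{equation*}
\phi(s)-\phi(s')\le4^{1-b}\le\frac{4D^2}{(B\theta_j)^2}\le\frac{16D^2}{(n+1)^2}.\qedhere
\end{equation*}
\end{proof}

\subsubsection*{The randomized solver}
At iteration $2^m$, for $m\ge0$, the solver $\tilde\cA$ draws a new $w$ uniformly from $(0,1)$. For $2^m\le n<2^{m+1}$, it returns
\begin{equation*}
\tilde\cA(x,n)\doteq\cA\big(x,\lceil2^{m+1}/\sqrt w\rceil\big).
\end{equation*}
To check \eqref{eq:all}, write $u=\sum_lt_lr_le_l$ and let $s'$ be the number of indices $l$ with $t_l>w$. Then $l<s'$ exactly when $w<t_l$, so $\E\,\phi(s')=f(u)$. By Lemma~\ref{lem:solver},
\begin{equation*}
\E f(\tilde\cA(x,n))\le f(u)+\frac{16}{(n+1)^2}\sum_{l\ge s(x)}r_l^2\int_0^{t_l}w\,dw.
\end{equation*}
This implies \eqref{eq:all}, because $\sum_{l\ge s(x)}r_l^2t_l^2\le\|x-u\|^2$.

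\subsubsection*{Cost with a known optimal value}
From now on, $j_b$ is the height of segment $b$ of $\Pi_W$, and $S\doteq\sum_b\theta_{j_b}$.

\begin{lemma}\label{lem:cost}
With $a_f=16$:
\begin{enumerate}
\item $\sum_{k<K}\tau_k\le K+384BS$.
\item The sequence $(\tau_k)$ has $W+2$ pieces.
\item $\E S\le2^{H+3}/(H+2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider segment $b$ of $\Pi_W$, and let $j=j_b$. Each of its long edges takes its length from a segment of some $\Pi_i$ that has number at least $b$ and lies inside segment $b$. That segment is a single node or a marked subtree, and it is different for different edges. There are fewer than $2^{j+1}$ nodes, $2^{j-l}$ subtrees of height $l$, and fewer than $2^{j+1}B$ short edges. Hence the squared edge lengths of segment $b$ sum to at most
\begin{equation*}
B^24^{-b}\Big(2\cdot2^{j+1}+\sum_{l=1}^j2^{j-l}\theta_l^2\Big)\le10B^24^{-b}\theta_j^2.
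\end{equation*}
Here we used $2^{j+1}\le\frac94\theta_j^2$, $\;2^m\theta_{j-m}^2\le2^{-m}(1+\frac m2)^2\theta_j^2$ and $\sum_{m\ge0}2^{-m}(1+\frac m2)^2=\frac{11}2$.

Let $x=\sum_lt_lr_le_l$ have gap at most $\rho$. Since $1-t_l$ is non-decreasing, $\delta(x)\ge(1-t_s)(\phi(s)-\phi(M))$ for every $s$. By \eqref{eq:gap}, $1-t_s\le\min\{1,2\rho4^b\}$ for the edges $s$ of segment $b$. As $x_M-x=\sum_l(1-t_l)r_le_l$, we obtain
\begin{equation*}
\frac{R_f(\rho)}{\sqrt\rho}\le4B\sum_b\theta_{j_b}\min\Big\{\frac1{2^b\sqrt\rho},\,2^{b+1}\sqrt\rho\Big\}.
\end{equation*}
For fixed $b$ and $\rho=\rho_0,\rho_1,\dots$, the minimum runs through at most two geometric sequences with ratio $2$ or $1/2$ and terms at most $\sqrt2$. Its sum is therefore at most $4\sqrt2<6$. Since $\tau_k\le1+16R_f(\rho_k)/\sqrt{\rho_k}$, this proves (\textit{i}).

For $k\ge W+1$ we have $\rho_k<4^{-W}$, which by \eqref{eq:gap} is below the gap of every non-optimal vertex. In this range, the level sets are scaled copies of each other about $x_M$. Thus $R_f(\rho)$ is proportional to $\rho$ and $\tau_k$ is non-increasing, which proves (\textit{ii}).

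A node begins a segment of $\Pi_W$ exactly when no subtree rooted at a proper ancestor of it is marked. For each of the $2^{H-j}$ nodes of height $j$, this has probability
\begin{equation*}
\prod_{l=j+1}^H(1-p_l)=\frac{(j+1)(j+2)}{(H+1)(H+2)}.
\end{equation*}
Such a node contributes at most $1+p_j\theta_j$ to $S$ on average. Since $\sum_j2^{-j}(j+1)(j+2)\le16$ and $2^{-j}(j+1)(j+2)p_j\theta_j\le4$,
\begin{equation*}
\E S\le\frac{2^H\big(16+4(H+1)\big)}{(H+1)(H+2)}\le\frac{2^{H+3}}{H+2}.\qedhere
\end{equation*}
\end{proof}

\subsubsection*{Progress of a black-box method}
We define a \emph{frontier} $F$, which is initially $0$. When a run of $\cA$ moves to a position $s$, we set $F\gets\max\{F,s\}$. At each subgradient request, we set $F\gets\min\{F+1,M\}$.

\begin{lemma}\label{lem:progress}
Let a black-box method with expected cost at most $N$ use the deterministic solver. Almost surely, its output is in $\conv\{x_0,\dots,x_F\}$ or outside $\dom f$. Moreover, $\E F\le33N$ at termination.
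\end{lemma}

\begin{proof}
Consider modified operations that treat every point outside $\conv\{x_0,\dots,x_F\}$ as being outside $\dom f$. The answers that they have given at any moment involve only the directions $e_0,\dots,e_{F-1}$. Given the marks and the history, the span of $e_F,\dots,e_{M-1}$ is therefore a uniformly random hyperplane in the orthogonal complement of those directions. It contains a given nonzero vector with probability zero. Hence, almost surely, no point chosen by the method, including its output, lies in $\dom f\setminus\conv\{x_0,\dots,x_F\}$. The modified and the true operations thus agree almost surely, which proves the first claim.

The vertices $x_0,\dots,x_F$ and their values depend on the marks only through subtrees all of whose positions are smaller than $F$. We can therefore delay drawing each mark until a probe inspects it or the frontier has passed the whole subtree, whichever happens first.

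The frontier grows in three ways. A one-position advance or a subgradient request adds at most $1$. A probe that finds no marked subtree adds at most $B$. A probe that skips a marked subtree of height $l$ adds at most $B2^{l+1}$. The last case increases $F$ at most once per subtree, and only if the frontier has not passed that subtree, so that its mark was drawn by a probe. We charge $B2^{l+1}$ to this draw.

Whatever the history, a new draw at height $l$ gives a mark with probability $p_l$. Its expected charge is thus $2B\theta_l$. Probe $j$ draws at most one mark at each height $1,\dots,j$. By \eqref{eq:theta}, it accounts in conditional expectation for at most
\begin{equation*}
B+2B\sum_{l=1}^j\theta_l\le8B\theta_j.
\end{equation*}
A run of $n$ iterations executes only probes with $B\theta_j\le n$. By \eqref{eq:theta} again, their numbers $8B\theta_j$ sum to at most $32n$. Adding over all runs gives $\E F\le N+32N$.
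\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $H$ be the largest integer with $2^{H+1}+1\le\nu$. Then $H\ge3$, $W+2\le\nu\le K$ and $H+2\ge\log\nu$. Let
\begin{equation*}
B\doteq\Big\lfloor\frac{C(H+2)}{768\cdot2^{H+5}}\Big\rfloor.
\end{equation*}
Since $C\ge2500K$ and $K\ge2^{H+1}$, we have $B\ge1$. Rounding down thus loses at most a factor of two, and
\begin{equation*}
M\ge2^HB\ge\frac{C\log\nu}{49152}.
\end{equation*}
By Lemma~\ref{lem:cost} and Markov's inequality, $S\le2^{H+5}/(H+2)$ with probability at least $3/4$. In this event $\sum_{k<K}\tau_k\le K+C/2\le C$, so claims (\textit{i}) and (\textit{ii}) hold for both solvers.

Consider a method of cost at most $N$. If it uses $\tilde\cA$, we simulate it with $\cA$. The draw at iteration $2^m$ of a run requires at most $5\cdot2^m$ iterations of $\cA$ in conditional expectation, and $\sum_{2^m\le n}5\cdot2^m\le10n$. The simulation therefore has expected cost at most $10N$. For either solver, Lemma~\ref{lem:progress} gives
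\begin{equation*}
\Pr\{F=M\}\le330N/M.
\end{equation*}
This is at most $1/4$ if $N\le c_2C\log\nu$ with $c_2=10^{-8}$.

If $F<M$, then by \eqref{eq:gap} the output almost surely has gap at least $3\cdot4^{-W}>\rho_K$. Conditionally on the above event for $S$, the method thus succeeds with probability at most $1/3$. The same must then hold for at least one fixed instance in that event, which proves (\textit{iii}).
\end{proof}

\end{document}
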